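# On the local consistency of multi-step-ahead identification of driven chaotic systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a chaotic model by simulating it past its predictability horizon is usually expected to fail, because the squared error then rewards models that are less chaotic than the system. We show that, near the true parameter, the outcome is decided by a dimension. We consider smooth invertible systems with a compact state space and a positive Lyapunov exponent, driven by a recorded i.i.d. input under rank and reachability conditions. Let $D$ be the correlation dimension of the states produced by a common input. If $D<1$, the long-horizon cost has a cusp of exact order $|\theta-\theta^*|^D$, and the true parameter $\theta^*$ is a strict local minimizer. Multi-step-ahead prediction error minimization over a fixed small neighborhood of $\theta^*$, with $N$ samples and a horizon of order $\log N$, then has error $O((\log N/\sqrt N)^{1/D})$. This is smaller than $N^{-1/2}$ and holds for sub-Gaussian measurement noise of any size. If $D>1$, the cost is differentiable at $\theta^*$. The same method is then inconsistent for generic output maps, provided the parameter perturbs the stationary law to first order.

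## 1 Introduction

The asymptotic theory of prediction error methods assumes that the predictor forgets its initial state [1]. Ribeiro, Tiels, Umenberger, Schön and Aguirre [2] examined models that need not do so. Their upper bounds on the Lipschitz constants of the cost and its gradient grow exponentially with the simulation length, which led them to treat this length as a design variable.

One method they consider is multi-step-ahead prediction error minimization (MSA-PEM) [3,4]. It restarts the model from a noisy state and scores its prediction $K$ steps later. A short horizon gives a biased estimate, since the starting error has not faded. For stable linear models the remedy is to increase $K$ [3], and recent work compares horizons for linear systems in detail [5]. In a chaotic system the starting error grows instead. Squared error over long horizons is known to penalize variability in such systems and to degrade the learned model [6]. This suggests that no horizon can work.

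We make two contributions for chaotic systems with a recorded random input. First, we determine the leading behavior of the long-horizon cost at the true parameter. Under the assumptions of Section 2, it has a cusp when a correlation dimension $D$ is below one and is differentiable when $D$ is above one. Second, we show that this threshold separates local consistency of MSA-PEM, at a rate faster than $N^{-1/2}$, from generic inconsistency. The limit of the method therefore lies strictly inside the chaotic regime.

The exponent $D$ comes from the study of two *identical* systems under common noise, by Baxendale and Stroock [7]; see also [8,9]. We use their idea of building Lyapunov functions from the linearized dynamics. Physicists have observed that a mismatch between two particles flattens their pair correlation below a scale proportional to the mismatch [10]. Anomalous responses to small perturbations have also been described for synchronizing systems [11,12]. Our proof adapts the gradient estimates of [13] and the response argument of [14]. Its two-scale matching is similar in spirit to [15], and the heavy tail behind the cusp is of Kesten's type [16]. To our knowledge, the cusp of the cost in the chaotic regime and the resulting threshold for identification are new.

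## 2 Multi-step-ahead prediction

### 2.1 Data and cost function

The data $(u_k,y_k)$, $k=1,\dots,N$, are generated by
$$x_k=h(x_{k-1},u_k;\theta^*),\qquad y_k=g(x_k)+e_k. \tag{1}$$
The inputs are i.i.d. and have a $C^1$ density with compact support $U$. The parameter set $\Theta\subset\mathbb R^p$ is compact and convex, with $\theta^*$ in its interior. The state space $X$ is the compact closure of an open subset of $\mathbb R^{d'}\times\mathbb T^{d-d'}$, and may be a whole torus.

The maps $h$ and $g$ are $C^\infty$ on neighborhoods of their domains. Each $h(\cdot,u;\theta)$ is injective, has an invertible Jacobian and maps $X$ into its interior. This is the usual situation for a sampled differential equation with a trapping region. The level sets of $g$ have Lebesgue measure zero. The true state starts in a compact set $X_0\subset\operatorname{int}X$ that is invariant under $h(\cdot,u;\theta^*)$ for all $u\in U$.

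At time $j$ the predictor is restarted from $\tilde x_j=q(x_j,e_j,\omega_j)\in X$. The pairs $(e_j,\omega_j)$ are i.i.d. and independent of the inputs, and $e_j$ is centered and sub-Gaussian. We assume that
$$\sup_{x\in X_0}E\,|q(x,e_1,\omega_1)-x|^{-t_0}<\infty\quad\text{for some }t_0>0. \tag{2}$$
This covers any state measurement whose error has a bounded density, however large that error is.

Let $\hat y_k(\theta)$ be the output of the model with parameter $\theta$, started from $\tilde x_{k-K}$ and driven by $u_{k-K+1},\dots,u_k$. MSA-PEM minimizes
$$V_{N,K}(\theta)=\frac1{N-K}\sum_{k=K+1}^N|y_k-\hat y_k(\theta)|^2. \tag{3}$$

### 2.2 Assumptions on the dynamics

Let $A_k$ and $B_k$ be the Jacobians of $h$ in $x$ and $\theta$ at $(x_{k-1},u_k;\theta^*)$. The sensitivities to the initial state and to the parameter are
$$\Phi_k=A_k\Phi_{k-1},\quad \Phi_0=I,\qquad\quad S_k=A_kS_{k-1}+B_k,\quad S_0=0.$$
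In the next two assumptions, $x_k$ and $x_k'$ are trajectories of the true system under the same input, started at $x$ and $x'$.

**Assumption 1 (rank).** There is an $m$ such that, for all $x\in X_0$, $x'\in X\setminus\{x\}$ and $(v,\xi)\ne(0,0)$, the maps
$$w\mapsto(x_m,x_m'),\qquad w\mapsto(x_m,\Phi_mv+S_m\xi)$$
have rank $2d$ at almost every input word $w=(u_1,\dots,u_m)$.

**Assumption 2 (reachability).**

(a) From any point of $X_0\times(\mathbb R^d\setminus\{0\})$, inputs in $U$ can steer $(x_n,\Phi_nv)$ into any nonempty relatively open subset, in exactly $n$ steps for every large $n$.

(b) For $x\in X_0$ and $x'\in X$, inputs in $U$ can make $|x_n-x_n'|$ arbitrarily small.

Neither assumption requires as many inputs as states. They imply (Lemma 6) that the limits
$$\lambda=\lim_n\tfrac1nE\log|\Phi_nv|,\qquad\Lambda(s)=\lim_n\tfrac1n\log E|\Phi_nv|^s \tag{4}$$
exist and do not depend on $x\in X_0$ or $v\ne0$. They also imply that the state has a unique stationary law $\pi$ on $X_0$.

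**Assumption 3 (chaos).** The Lyapunov exponent $\lambda$ is positive.

### 2.3 The correlation dimension

The function $\Lambda$ is convex, vanishes at zero and is negative just to the left of zero. Define
$$D=\sup\{t>0:\Lambda(-t)<0\}. \tag{5}$$
Thus $D<1$ exactly when $\Lambda(-1)>0$, and $D>1$ exactly when $\Lambda(-1)<0$.

Two distinct trajectories under a common input have a stationary joint law. Under this law $|x-x'|^{-t}$ is integrable exactly for $t<D$ (Lemmas 8 and 10). In this sense $D$ is a correlation dimension.

## 3 Smoothness of the long-horizon cost

From now on $x_k'$ follows the model with parameter $\theta$, under the same input as $x_k$.

**Theorem 1.** *In the setting of Section 2, with Assumptions 1–3, there is a neighborhood of $\theta^*$ on which*
$$\bar V(\theta)=\lim_{K\to\infty}E\,|g(x_K')-g(x_K)|^2$$
*exists and does not depend on the initial states $x\in X_0$, $x'\ne x$. Moreover $\bar V(\theta^*)>0$.*

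*(a) If $D<1$, then, uniformly over unit vectors $\xi$, as $\varepsilon\downarrow0$,*
$$\bar V(\theta^*+\varepsilon\xi)=\bar V(\theta^*)\big(1+a(\xi)\,\varepsilon^D+o(\varepsilon^D)\big). \tag{6}$$
*The coefficient $a(\xi)$ lies between two positive constants and does not depend on $g$. In particular, $\theta^*$ is a strict local minimizer of $\bar V$.*

*(b) If $D>1$, then $\bar V$ is differentiable at $\theta^*$. Suppose also that*
$$\int E\big[\nabla_\theta f(h(x,u_1;\theta))\big]_{\theta=\theta^*}\,\pi(dx)\ne0\quad\text{for some smooth }f. \tag{7}$$
*Then $\nabla\bar V(\theta^*)\ne0$ for a $C^1$-open and dense set of output maps $g$.*

**Proof.** See Appendix B. ∎

Condition (7) says that changing the parameter does not preserve $\pi$ to first order.

The mechanism is as follows. Rare stretches of input pull two trajectories together, so they spend a fraction of about $r^D$ of the time within distance $r$. Once they are closer than $\varepsilon$, a correct model tracks the system for longer than a model with parameter error $\varepsilon$. The wrong model thus loses a share of order $\varepsilon^D$ of well-predicted samples. What it can gain by being less variable is of order $\varepsilon$. The loss dominates when $D<1$.

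The theorem also describes single shooting. From a wrong initial state, the expected free-run simulation cost tends to $\bar V(\theta)+E|e_1|^2$. When $D<1$ this limit is not Lipschitz, and the singularity is what marks the true parameter.

## 4 Asymptotic properties of MSA-PEM

**Theorem 2.** *Assume the hypotheses of Theorem 1.*

*(a) Let $D<1$. There is a radius $\varepsilon_1>0$, independent of the noise and of the restart rule $q$, and there are $C<\infty$ and $\rho<1$, with the following property. For large $N$ and $1\le K\le\sqrt N$, with probability at least $1-1/N$, every $\hat\theta$ such that $|\hat\theta-\theta^*|\le\varepsilon_1$ and $V_{N,K}(\hat\theta)\le V_{N,K}(\theta^*)+N^{-1/2}$ satisfies*
$$|\hat\theta-\theta^*|\le C\left(\rho^K+\sqrt{K(K+\log N)/N}\right)^{1/D}. \tag{8}$$
*For $K=\lceil b\log N\rceil$ with $b$ large enough, this is $O((\log N/\sqrt N)^{1/D})$.*

*(b) Let $D>1$ and $\nabla\bar V(\theta^*)\ne0$. Let $\hat\theta$ minimize $V_{N,K}$ over a fixed compact neighborhood of $\theta^*$, with $K\to\infty$ and $K=o(\sqrt N)$. Then $\Pr(|\hat\theta-\theta^*|\ge\delta)\to1$ for some $\delta>0$.*

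**Proof.** See Appendix C. ∎

The first term in (8) bounds the bias due to the restart error. It decays exponentially with the horizon, although the system amplifies small errors exponentially.

Part (a) is local. As in the incremental scheme of [4], a short horizon can supply the localization.

**Corollary 3.** *In Theorem 2(a), suppose that*
$$V_1(\theta)=\int E|g(h(x,u_1;\theta))-g(h(x,u_1;\theta^*))|^2\,\pi(dx)$$
*vanishes on $\Theta$ only at $\theta^*$. Minimize $V_{N,1}$ over $\Theta$, and then minimize $V_{N,K}$ within distance $\varepsilon_1/2$ of the result. There is $\sigma_0>0$ such that, if $\sup_xE|q(x,e_1,\omega_1)-x|\le\sigma_0$, the final estimate satisfies (8) with probability tending to one.*

**Proof.** The state is uniformly ergodic (Lemma 6) and the one-step prediction is Lipschitz in $\theta$. Hence $V_{N,1}-E|e_1|^2$ converges uniformly in probability to a function within $C\sigma_0$ of $V_1$. For small $\sigma_0$, the first estimate lies within $\varepsilon_1/2$ of $\theta^*$ with probability tending to one. Theorem 2(a) then applies. ∎

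## 5 Example: a tracer on a stirred surface

Let $X=X_0=\mathbb T^2$ and $\mathcal K=\{(1,0),(0,1),(1,1),(1,-1)\}$. Consider
$$h(x,u;\theta)=x+\delta\Big[u^0+\sum_{k\in\mathcal K}\frac{\theta_1\alpha_k(x)k^\perp+\theta_2\beta_k(x)k}{|k|^2}+\theta_3(\sin x^{(1)},0)\Big].$$
Each $\alpha_k$ and $\beta_k$ is a linear combination of $\cos(k\cdot x)$ and $\sin(k\cdot x)$. The sixteen coefficients and $u^0\in\mathbb R^2$ form the input. Its density is smooth, radial and positive exactly on the open unit ball, with coordinate variance $\sigma_u^2$. We take $\theta^*=(\theta_1,\theta_2,0)$ with $\theta_1>\theta_2>0$, and a small fixed step $\delta$.

*Reachability.* The input generates every vector field whose components are combinations of $1$, $\cos x^{(i)}$ and $\sin x^{(i)}$. Such fields take arbitrary values at two distinct points, and have arbitrary value and Jacobian at one point. So one step moves $(x,x')$, or $(x,v)$, anywhere in a neighborhood of locally uniform size. Both state spaces are connected, and $u=0$ holds every point fixed. Assumption 2 follows.

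*Rank.* The preceding argument gives the first rank condition. For the second, take $\alpha_k(y)$ and $\beta_k(y)$ proportional to $\sin(k\cdot(y-x))$. This changes the Jacobian at $x$ arbitrarily, without changing $h$ or $\partial_\theta h$ there. Together with $u^0$, it gives full rank in one step whenever $v\ne0$. If $v=0$ and $(\xi_1,\xi_2)\ne0$, one step again has full rank. If only $\xi_3\ne0$, then $S_2\xi\ne0$ almost surely. Hence Assumption 1 holds with $m=3$.

*The exponent.* Write $A_1=I+\delta M$. For a unit vector $v$ we have $EM=0$, $E|Mv|^2=2\sigma_u^2(\theta_1^2+\theta_2^2)$ and $E\langle v,Mv\rangle^2=\sigma_u^2(\theta_1^2+3\theta_2^2)/2$. A Taylor expansion gives, for bounded $s$,
$$\Lambda(s)=\tfrac14\delta^2\sigma_u^2\,s\big[2(\theta_1^2-\theta_2^2)+s(\theta_1^2+3\theta_2^2)\big]+O(\delta^3),$$
and likewise $\lambda=\tfrac12\delta^2\sigma_u^2(\theta_1^2-\theta_2^2)+O(\delta^3)>0$. Therefore
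$$D\to\frac{2(\theta_1^2-\theta_2^2)}{\theta_1^2+3\theta_2^2}\qquad(\delta\to0),$$
which is the known value for isotropic flows [8].

For $\theta_2<\theta_1<\sqrt5\,\theta_2$ and small $\delta$, the system is chaotic and Theorem 2(a) applies. The exponent $1/(2D)$ in its rate can be made arbitrarily large by taking $\theta_1$ close to $\theta_2$.

For $\theta_1>\sqrt5\,\theta_2$ and small $\delta$, we have $D>1$. The law $\pi$ is uniform by symmetry. With $f=\cos x^{(1)}$, the third component of (7) is $-\delta/2+O(\delta^2)$. So MSA-PEM is inconsistent for generic $g$.

## 6 Conclusion

For the driven invertible systems studied here, long-horizon fitting can succeed without contraction or a negative Lyapunov exponent. What decides is the sign of $\Lambda(-1)$, which depends only on the Jacobians of the true system.

The positive result is local, so a distant model may still have a lower cost. We do not claim that the rate (8) is optimal, or that gradient descent attains it. For $K=O(\log N)$ and fixed $p$, a search over a grid of polynomial size does attain it (Appendix C). The case $D=1$, autonomous systems and non-invertible maps are not covered. This excludes the logistic example of [2].

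## Appendix A. Bounding the derivatives

Constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They do not depend on $\varepsilon$ or on the unit vector $\xi$, where $\theta=\theta^*+\varepsilon\xi$.

We use three Markov chains with state $z=(x,\Delta)$, where $x\in X_0$ follows the true system. We write $r=|\Delta|$ and give each chain a scale $\bar r$.

| Chain | Operator | Second coordinate | Scale $\bar r$ |
|---|---|---|---|
| pair | $T_\theta$ | $\Delta_k=x_k'-x_k$ | $r+\varepsilon$ |
| linear | $P$ | $\Delta_k=A_k\Delta_{k-1}$ | $r$ |
| affine | $P_\xi$ | $\Delta_k=A_k\Delta_{k-1}+B_k\xi$ | $r+1$ |

The chains $P$ and $T=T_{\theta^*}$ live on $\{r>0\}$. By invertibility and compactness, one step of any chain changes $\bar r$ by a factor bounded above and below. For the pair chain near the diagonal,
$$\Delta_1=A_1\Delta+\varepsilon B_1\xi+O(\bar r^2). \tag{9}$$
We fix a smooth cutoff $0\le\kappa(r)\le1$, equal to one near zero and supported in small $r$. The symbol $\partial$ means differentiation in $\Delta$ (or $x'$) at fixed $x$.

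Fix $n\ge m$. For $T$, $P$ and $P_\xi$, consider the maps $(w,\Delta/\bar r)\mapsto(x_n,\Delta_n/\bar r)$, with $\bar r$ frozen at the starting point. As $r\to0$ for $T$, and as $r\to\infty$ for $P_\xi$, they converge with all derivatives to the maps for $P$. They therefore form a compact family. By Assumption 1, each member has full rank in $w$ almost everywhere.

Under such a map, the image of the input law is absolutely continuous. It also depends continuously, in total variation, on the map in the $C^1$ topology. To see this, split the density, up to a small $L^1$ error, into pieces supported where the implicit function theorem applies. We call these two facts *continuity of the laws*.

For functions that are continuous together with their $\Delta$-derivatives, set
$$\|\varphi\|_{k,t}=\max_{0\le i\le k}\ \sup\ \bar r^{\,i+t}|\partial^i\varphi|.$$

**Lemma 4.** *Let $Q$ be $T$, $P$ or $P_\xi$. Suppose $\|\varphi\|_{k,t}\le1$ and $\|Q^n\varphi\|_{0,t}\le Mb^n$ for all $n$, where $b>0$. Then $\|Q^n\varphi\|_{k,t}\le Cb^n$, with $C$ independent of $n$ and $\varphi$.*

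**Proof.** Work in the rescaled coordinates above. Let $Y$ be the derivative of $z_m$ in a unit direction $e$ of $\Delta$. Its $x$-component is zero. Let $J=\partial_wz_m$ and $G=\det(JJ^T)$, and let $p(w)$ be the density of the input word. For $\beta>0$ put
$$Z=\frac{J^T\operatorname{adj}(JJ^T)Y}{G+\beta},\qquad\text{so that}\qquad Y=JZ+\frac{\beta}{G+\beta}Y.$$
Integration by parts in $w$ gives
$$\partial_eQ^m\varphi=-\int\varphi(z_m)\operatorname{div}_w(pZ)\,dw+E\Big[\frac\beta{G+\beta}\,\partial\varphi(z_m)\cdot Y\Big].$$
No $x$-derivative of $\varphi$ appears, so the identity extends by approximation to functions that are only continuous in $x$.

Differentiate $i-1$ more times. Derivatives of $\varphi$ of order $i$ occur only with the factor $\beta/(G+\beta)$. By Dini's theorem, the expectation of this factor tends to zero with $\beta$, uniformly over the compact family. For small $\beta$ we get
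$$\|Q^m\varphi\|_{i,t}\le\tfrac12b^m\|\varphi\|_{i,t}+C\|\varphi\|_{i-1,t}.$$
Since $Q$ is bounded in each norm, iteration and induction on $i$ finish the proof. ∎

## Appendix B. Proofs

### B.1 Preliminary results

Two laws *overlap by $c$* if their total variation distance is at most $1-c$.

**Lemma 5.** *For $P$ or $T$, and a compact subset of its state space, there are $n$ and $c>0$ such that the $n$-step laws from any two points of the subset overlap by $c$. The statement for $T$ persists for $T_\theta$ when $\varepsilon$ is small.*

**Proof.** The distance between two $n$-step laws is nonincreasing in $n$. For $n\ge m$ it is continuous in the starting points and, at $\theta^*$, in $\theta$. By compactness it suffices to find some overlap for each fixed pair of starting points.

For $P$, choose an open set on which all the $m$-step laws overlap by $1/2$. By Assumption 2(a), both points reach it at a common time with positive probability.

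For $T$, let $\mathcal S=\{1\le r\le C_0\}$, with $C_0$ so large that no step can jump over a dilate of this layer. By Assumption 2(a) and compactness, the linear chain can be steered from $\mathcal S$ back to its interior in a bounded positive number of steps. Meanwhile it stays in a larger layer $\mathcal S'$. For small $\delta$, (9) gives the same property for $T$ on $\delta\mathcal S$ and $\delta\mathcal S'$. The laws from points of $\delta\mathcal S'$ overlap, by the linear case and continuity of the laws. By Assumption 2(b), each of the two starting points can be steered into $\delta\mathcal S$. It can then be kept in $\delta\mathcal S'$ until a common time. ∎

**Lemma 6.** *The limits (4) exist, the state is uniformly ergodic on $X_0$, and $D>0$. Moreover:*

*(i) For each $t$ there is a function $\psi_t\asymp r^{-t}$, even and homogeneous of degree $-t$ in $\Delta$, such that $P\psi_t=e^{\Lambda(-t)}\psi_t$ and $\|\psi_t\|_{k,t}<\infty$ for all $k$.*

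*(ii) The functions $P^n\log r-n\lambda$ converge to a function $\chi_0$ with $P\chi_0=\chi_0+\lambda$. After subtracting $\log r$, they are homogeneous of degree zero and converge in every norm $\|\cdot\|_{k,0}$.*

**Proof.** Let $P$ act on continuous functions that are homogeneous of degree $-t$. By continuity of the laws, $P^m$ is compact on this space. The Krein–Rutman theorem gives a nonnegative eigenfunction with a positive eigenvalue. Its zero set is closed and invariant, hence empty by Assumption 2(a).

Comparison with this eigenfunction shows that $\Lambda(-t)$ exists and that $e^{-n\Lambda(-t)}P^nr^{-t}\asymp r^{-t}$ uniformly in $n$. Lemma 4 bounds the derivatives of these functions. A limit point of their Cesàro means gives $\psi_t$.

By Lemma 5, the chain $(x_n,\Delta_n/|\Delta_n|)$ induced by $P$ is uniformly ergodic. The function $\varphi=P\log r-\log r$ is homogeneous of degree zero. Hence $P^n\varphi=\lambda+O(\rho^n)$ for a constant $\lambda$. Summing and using Lemma 4 gives (ii).

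Finally, choose $n$ such that $E\log|\Phi_nv|\ge1$ for all $x$ and unit $v$. Then $E|\Phi_nv|^{-t}\le1-t/2$ for small $t$, so $D>0$. ∎

**Lemma 7.** *For the affine chain, $\Pr(|\Delta_n|\le\beta\|\Phi_n\|)\to0$ as $\beta\to0$, uniformly in $n\ge m$, in $\xi$ and in the starting point.*

**Proof.** Condition on the inputs after time $m$. For each value of $x_m$, the vector $\Delta_n$ is an affine function of $\Delta_m$ whose linear part has norm comparable to $\|\Phi_n\|$. The event therefore confines $\Delta_m$ to a slab of width $C\beta$. The laws of $(x_m,\Delta_m/\bar r)$ have uniformly bounded support and form a precompact family in $L^1$. They thus give uniformly small mass to such sets. ∎

**Lemma 8.** *Let $0<t<D$. Then $P_\xi^n\bar r^{-t}\le C\rho^n\bar r^{-t}$. For all small $\varepsilon\ge0$, the chain $T_\theta$ has a unique stationary law $\nu_\theta$, and*
$$\nu_\theta(\bar r^{-t})\le C,\qquad|T_\theta^n\varphi-\nu_\theta(\varphi)|\le C\rho^n\bar r^{-t}\quad\text{whenever }|\varphi|\le\bar r^{-t}. \tag{10}$$
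*As $\varepsilon\to0$, $\nu_\theta$ converges weakly to $\nu=\nu_{\theta^*}$. The law $\nu$ is absolutely continuous and both its marginals are $\pi$.*

**Proof.** Since $\Lambda(-t)<0$, (9) gives $M$ and $\delta$ such that $T_\theta(\kappa\psi_t)\le\rho\kappa\psi_t$ on $\{M\varepsilon\le r\le\delta\}$. Put $W=\min(\kappa\psi_t,b\varepsilon^{-t})$, with $b$ so small that $W=b\varepsilon^{-t}$ on $\{r\le M\varepsilon\}$. For $\varepsilon=0$ put $W=\kappa\psi_t$. Then $1+W\asymp\bar r^{-t}$. We have $T_\theta W\le\rho W+C$ where $W<b\varepsilon^{-t}$, and $T_\theta W\le W$ elsewhere.

Where $W=b\varepsilon^{-t}$ we have $r\le C\varepsilon$. From such a point, $\Delta_n/\varepsilon$ follows the affine chain up to an error $O(\varepsilon)$ for each fixed $n$. That chain tends to infinity in probability, uniformly, by Lemma 7 and the bound $E\|\Phi_n\|^{-t}\le C\rho^n$. So $T_\theta^nW\le W/2$ at these points, for some fixed $n$ and all small $\varepsilon$. Altogether,
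$$T_\theta^nW\le\rho W+C.$$
The same argument applies to $P_\xi$ with $W=\min(\psi_t,b)$ and no additive constant. This proves the first claim.

We use Harris' theorem in the following form [17]. Suppose $W\ge0$, $QW\le\rho W+C$, and the laws $Q(z,\cdot)$ overlap pairwise by $c$ on $\{W\le R\}$, for some $R>2C/(1-\rho)$. Then $Q$ has a unique stationary law and converges to it geometrically in the norm weighted by $1+W$. The constants depend only on $\rho,C,R,c$. For small $\varepsilon$ our sublevel set lies in a fixed compact subset of $\{r>0\}$. Lemma 5, applied to a power of $T_\theta$, therefore gives (10).

Any weak limit of $\nu_\theta$ is stationary for the true pair dynamics, and by (10) it does not charge the diagonal. It thus equals $\nu$. Absolute continuity follows from $\nu=\nu T^m$. The set $X_0\times X_0$ is closed and invariant, so it carries $\nu$, and both marginals are $\pi$. ∎

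Write $c_g(x,x')=|g(x')-g(x)|^2$. Lemma 8 shows that $\bar V(\theta)=\nu_\theta(c_g)$. Also $\bar V(\theta^*)>0$, because $\nu$ is absolutely continuous and the level sets of $g$ are null. This proves the opening claims of Theorem 1.

The next lemma is a renewal theorem with a rate.

**Lemma 9.** *Let either $Q=P$ and $\ell=-\log r$, or $D<\infty$, $Q\varphi=P(\psi_D\varphi)/\psi_D$ and $\ell=\log r$. Suppose that, for large $\ell$,*
$$|\zeta|\le Ce^{t\ell},\qquad|Q\zeta-\zeta|\le Ce^{-\alpha\ell},$$
*where $0<t<D$ and $\alpha>0$. Then $\zeta=\zeta_\infty+O(e^{-\eta\ell})$ for a constant $\zeta_\infty$. The exponent $\eta>0$ depends only on $Q$ and $\alpha$. The error term and $|\zeta_\infty|$ are bounded uniformly over functions satisfying the same hypotheses.*

**Proof.** In both cases $Q$ is a Markov operator that commutes with dilations, and one step changes $\ell$ by at most a constant $\ell_*$. There is a function $W\asymp e^{t\ell}$ with $QW=\rho W$, namely $\psi_t$ or $\psi_{D-t}/\psi_D$. Hence the expected number of visits to any unit layer in $\ell$ is bounded.

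Let $\tau$ be the first time that $\ell\le L$. Since $E[|\zeta(z_n)|;\tau>n]\le C\rho^nW(z)$, optional stopping gives
$$\zeta(z)=E\zeta(z_\tau)+O(e^{-\alpha L})\qquad\text{for }\ell(z)>L.$$
In particular, the oscillation $\Omega(L)$ of $\zeta$ on $\{\ell\ge L-\ell_*\}$ is finite.

We have $Q^n\ge c_nP^n$ as kernels. By Lemma 5 and dilation invariance, there are $n$ and $c$ such that the $n$-step laws of $Q$ from any layer of width $\ell_*$ overlap by $c$. Set $L'=L+(n+2)\ell_*$. A path from $\{\ell\ge L'-\ell_*\}$ visits the layer $[L'-\ell_*,L']$ and cannot stop during the next $n$ steps. So the laws of $z_\tau$ from any two such starting points overlap by $c$. Therefore $\Omega(L')\le(1-c)\Omega(L)+Ce^{-\alpha L}$, and iteration proves the claim. ∎

**Lemma 10.** *Let $D<\infty$, $\Psi=\kappa\psi_D$ and $j=T\Psi-\Psi$. Then $j=O(r^{1-D})$ and $\nu(j)>0$. In particular $\nu(r^{-D})=\infty$.*

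**Proof.** The bound follows from (9) and $P\psi_D=\psi_D$. Choose $\max(0,D-1)<t<D$ and put $H=\sum_{n\ge0}(T^nj-\nu(j))$. By (10), $H=O(r^{-t})$. So $F=\Psi+H$ is bounded below and tends to infinity at the diagonal. It satisfies $TF=F+\nu(j)$.

Suppose $\nu(j)\le0$. Then every truncation $\min(F,L)$ is bounded and superharmonic. By stationarity and (10), it is constant $\nu$-almost everywhere, and so is $F$. But Assumption 2(b) forces $\nu$ to charge every neighborhood of the diagonal, a contradiction.

If $\Psi$ were integrable, stationarity would give $\nu(j)=0$. ∎

The last preliminary result fixes the sign of the cusp.

**Lemma 11.** *Let $D<1$. There is a continuous function $\chi_\xi$ on $X_0\times\mathbb R^d$ with $P_\xi\chi_\xi=\chi_\xi+\lambda$ and $|\partial\chi_\xi|\le C/(1+r)$, such that*
$$\Gamma:=\chi_\xi-\chi_0=\gamma(\xi)\psi_D+O(r^{-D-\eta})\qquad(r\ge1). \tag{11}$$
*Here $\eta>0$ and $c\le\gamma(\xi)\le C$.*

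**Proof.** *Construction.* Let $\chi_1=\phi(\chi_0)$, where $\phi$ is smooth, $\phi(y)\ge y$, $\phi(y)=y$ for $y\ge1$, and $\phi$ is constant for $y\le0$. Put $s=P_\xi\chi_1-\chi_1-\lambda$. For large $r$ it equals $(P_\xi-P)\chi_0$, so $\|s\|_{1,1}\le C$. By Lemmas 4 and 8, the series $\sum_nP_\xi^ns$ converges in $\|\cdot\|_{1,t}$ for each $t\in(0,D)$. Define
$$\chi_\xi=\chi_1+\sum_{n\ge0}P_\xi^ns=\lim_n\,(P_\xi^n\chi_1-n\lambda).$$
For large $r$ we have $\Gamma=O(r^{-t})$ and $\Gamma-P\Gamma=s+(P_\xi-P)\Gamma=O(1/r)$. Lemma 9, applied to $\Gamma/\psi_D$ with $\alpha=1-D$, gives (11) with $|\gamma(\xi)|\le C$.

*An integral inequality.* Let $D/2<t<D$. For vectors $a\ne0$ and $b$, the Cauchy–Schwarz inequality gives $|ya+b|\,|ya-b|\ge\big|y^2|a|^2-|b|^2\big|$. Hence
$$\int_{\mathbb R}\log\frac{|ya+b|}{|ya|}\,|y|^{t-1}dy\ \ge\ \frac{|b|^t}{|a|^t}\int_0^\infty\log|1-y^{-2}|\,y^{t-1}dy=\frac\pi t\cot\Big(\frac{\pi t}2\Big)\frac{|b|^t}{|a|^t}.$$
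The last constant is bounded away from zero because $D<1$.

Apply this to $\Phi_ka$ and $\Phi_kb$ and take expectations. By Jensen's inequality and Lemma 6(ii), $E(|\Phi_kb|/|\Phi_ka|)^t\ge c(|b|/|a|)^t$. Lemma 6(ii) also supplies the domination needed to let $k\to\infty$. We obtain
$$\int_{\mathbb R}\big[\chi_0(x,ya+b)-\chi_0(x,ya)\big]\,|y|^{t-1}dy\ge c\,(|b|/|a|)^t. \tag{12}$$

Fix $x$ and a unit vector $v$. The functions $P_\xi^n\chi_1-P^n\chi_0$ converge to $\Gamma$. They are dominated by $C(1+r)^{-t'}+C\log_+(1/r)$ for any $t'\in(t,D)$. The affine chain started at $yv$ is $y\Phi_nv+S_n\xi$, and $\chi_1\ge\chi_0$. So (12), Fubini's theorem and dominated convergence give
$$\int_{\mathbb R}\Gamma(x,yv)\,|y|^{t-1}dy\ge c\,\liminf_nE\Big(\frac{|S_n\xi|}{|\Phi_nv|}\Big)^t. \tag{13}$$

*A tail bound.* The process $\psi_D(x_n,\Phi_nv)$ is a positive martingale whose steps have bounded ratios. It tends to zero almost surely, since $E|\Phi_nv|^{-t}\le C\rho^n$. For $R>1$, let $\tau$ be the first time that $|\Phi_nv|\le1/R$. Optional stopping gives $\Pr(\tau<\infty)\ge cR^{-D}$.

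Apply Lemma 7 from time $\tau$, with a small fixed $\beta$. For $n\ge\tau+m$, with conditional probability at least $1/2$,
$$|S_n\xi|\ge\beta\|A_n\cdots A_{\tau+1}\|\ge\beta R\,|\Phi_nv|.$$
By Fatou's lemma,$$\text{right side of (13)}\ \ge\ c\int_1^\infty R^{t-1-D}\,dR=\frac c{D-t}.$$
By (11), the left side of (13) equals $2\gamma(\xi)\psi_D(x,v)/(D-t)+O(1)$ as $t\uparrow D$. Hence $\gamma(\xi)\ge c$. ∎

### B.2 Proof of Theorem 1(a)

We construct an approximate solution of the Poisson equation for $T_\theta$ and integrate it against $\nu_\theta$. Write $V_*=\bar V(\theta^*)$ and $\mu=V_*/\lambda$.

*Step 1: the equation at $\theta^*$.* Let $\chi=\sum_{n\ge0}(T^nc_g-V_*)$. By Lemmas 4 and 8,
$$T\chi-\chi=V_*-c_g,\qquad\|\chi\|_{1,t}<\infty\quad\text{for every small }t>0.$$
Put $\zeta=\chi-\mu\kappa\chi_0$. Near the diagonal, (9) gives
$$P\zeta-\zeta=(P-T)\chi-c_g=O(r^{1/2}),\qquad T\zeta-\zeta=-c_g-\mu(T-P)\chi_0=O(r).$$
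By Lemma 9, $\zeta=\zeta_\infty+O(r^\eta)$, and we extend $\zeta$ continuously to the diagonal. We may use the same $\eta\le1$ as in (11). Now fix $t>0$ with $t<\min\{D,\eta(1-D)/2\}$.

Changing $\theta^*$ to $\theta$ moves $\Delta_1$ by $O(\varepsilon)$. Using the bound on $\zeta-\zeta_\infty$, and the derivative bound when $r$ exceeds a large multiple of $\varepsilon$, we get
$$|(T_\theta-T)\zeta|\le C\min(\bar r^{\,\eta},\varepsilon\bar r^{-1-t})\le C(\varepsilon/\bar r)^D\,\bar r^{\,\eta(1-D)/2}. \tag{14}$$
The second inequality uses $\min(a,b)\le a^{1-D}b^D$.

*Step 2: the corrected function.* Define the bounded function
$$F=\zeta+\mu\kappa\,\big[\chi_\xi(x,\Delta/\varepsilon)+\log\varepsilon\big].$$
Off the diagonal it equals $\chi+\mu\kappa\,\Gamma(x,\Delta/\varepsilon)$. We claim that, for some $\eta_1>0$,
$$T_\theta F-F=V_*-c_g+\mu\gamma(\xi)\varepsilon^Dj+O\big(\varepsilon^{\eta_1}(\varepsilon/\bar r)^D\big). \tag{15}$$
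Since $D<1$, the function $j$ extends continuously by zero to the diagonal.

Suppose first that $r\le\sqrt\varepsilon$. Then $\kappa=1$ before and after one step. By (9) and Lemma 11, the operator $T_\theta-I$ maps $\chi_\xi(x,\Delta/\varepsilon)$ to $\lambda+O(\bar r)$. The terms $T\zeta-\zeta$, $c_g$ and $\varepsilon^Dj$ are also $O(\bar r)$. In this region
$$\bar r\le C\varepsilon^{(1-D)/2}(\varepsilon/\bar r)^D,$$
and (14) is at most $C\varepsilon^{\eta(1-D)/4}(\varepsilon/\bar r)^D$. This proves (15) there.

Suppose now that $r>\sqrt\varepsilon$. By (11),
$$F=\chi+\mu\gamma(\xi)\varepsilon^D\Psi+O((\varepsilon/r)^{D+\eta}),$$
both at the starting point and after one step. The derivative bounds give
$$(T_\theta-T)\chi=O(\varepsilon r^{-1-t}),\qquad\varepsilon^D(T_\theta-T)\Psi=O((\varepsilon/r)^{1+D}).$$
After division by $(\varepsilon/r)^D$, these three errors are $O(\varepsilon^{\eta/2})$, $O(\varepsilon^{(1-D-t)/2})$ and $O(\varepsilon^{1/2})$. So (15) holds everywhere.

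*Step 3: integration.* Choose $t'\in(0,D)$ with $D-t'\le\eta_1/2$. Since $\bar r\ge\varepsilon$, (10) gives
$$\nu_\theta(\bar r^{-D})\le\varepsilon^{t'-D}\nu_\theta(\bar r^{-t'})\le C\varepsilon^{-\eta_1/2}.$$
The left side of (15) has zero mean under $\nu_\theta$. Therefore
$$\bar V(\theta)-V_*=\mu\gamma(\xi)\,\nu_\theta(j)\,\varepsilon^D+O(\varepsilon^{D+\eta_1/2}).$$
By Lemma 8, $\nu_\theta(j)\to\nu(j)$. This proves (6) with $a(\xi)=\gamma(\xi)\nu(j)/\lambda$. This coefficient does not involve $g$, and Lemmas 10 and 11 place it between two positive constants. ∎

### B.3 Proof of Theorem 1(b)

*Differentiability.* Choose $\eta>0$ and $t$ with $1+\eta<t<D$. For a smooth function $\varphi(x,x')$, let $\chi^\varphi=\sum_n(T^n\varphi-\nu(\varphi))$. Lemmas 4 and 8 give $\|\chi^\varphi\|_{1,\eta}\le C\|\varphi\|_{1,\eta}$.

Put $F=(1-\kappa(r/\varepsilon))\chi^\varphi$, and define $R_\theta$ by
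$$T_\theta F-F=\nu(\varphi)-\varphi+R_\theta.$$
When $r$ exceeds a large multiple of $\varepsilon$, we have $R_\theta=(T_\theta-T)\chi^\varphi$. Elsewhere $R_\theta=O(\varepsilon^{-\eta})$. Hence $|R_\theta|\le C\varepsilon\bar r^{-1-\eta}$ everywhere. Uniformly on each set $\{r\ge\delta\}$,
$$R_\theta=b_\varphi\cdot(\theta-\theta^*)+o(\varepsilon),\qquad b_\varphi(z)=E\big[\partial\chi^\varphi(z_1)\,\partial_\theta h(x',u_1;\theta^*)\big],$$
where $z_1$ is one step of $T$. The function $b_\varphi$ is continuous and $O(r^{-1-\eta})$.

By (10), the set $\{r<\delta\}$ contributes at most $C\varepsilon(\delta+\varepsilon)^{t-1-\eta}$ to $\nu_\theta(|R_\theta|)$. Integrate against $\nu_\theta$, let $\varepsilon\to0$, and then let $\delta\to0$. This gives
$$\nu_\theta(\varphi)=\nu(\varphi)+\mathcal G(\varphi)\cdot(\theta-\theta^*)+o(\varepsilon),$$
where $\mathcal G(\varphi)=\nu(b_\varphi)$ is linear and $|\mathcal G(\varphi)|\le C\|\varphi\|_{1,\eta}$. Taking $\varphi=c_g$ proves differentiability.

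*Genericity.* The map $g\mapsto\mathcal G(c_g)$ is a $C^1$-continuous quadratic form. It is nonzero on an open dense set unless it vanishes identically. Suppose that it does.

By polarization, $\mathcal G$ annihilates $g_1(x)g_2(x')+g_2(x)g_1(x')$ for all scalar $g_1,g_2$ with disjoint supports. By a partition of unity and polynomial approximation, combinations of these functions approximate in $C^1$ every smooth symmetric function that vanishes near the diagonal. Also $\|\kappa(r/\delta)\varphi\|_{1,\eta}=O(\delta^\eta)$ for smooth $\varphi$. So $\mathcal G$ annihilates every smooth symmetric function, including $f(x)+f(x')$.

The first marginal of $\nu_\theta$ is always $\pi$. Hence the second marginal $\pi_\theta$ satisfies $\pi_\theta(f)=\pi(f)+o(\varepsilon)$ for every smooth $f$. Let $\Pi_\theta f(x)=Ef(h(x,u_1;\theta))$. Since $\pi_\theta$ is stationary for $\Pi_\theta$,
$$o(\varepsilon)=\pi_\theta(f-\Pi_{\theta^*}f)=\pi_\theta(\Pi_\theta f-\Pi_{\theta^*}f)=\pi\big(\nabla_\theta\Pi_\theta f|_{\theta^*}\big)\cdot(\theta-\theta^*)+o(\varepsilon).$$
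This contradicts (7). ∎

## Appendix C. Uniform convergence of the cost

Put $Z_k(\theta)=|y_k-\hat y_k(\theta)|^2-|e_k|^2$, so that $|Z_k|\le C(1+|e_k|)$. Let $\mathcal F_k$ be generated by the initial state and by all inputs and noises up to time $k$.

Fix $t\in(0,D)$ and a ball $\mathcal B$ around $\theta^*$ on which (10) holds. Since $c_g$ is bounded,
$$|T_\theta^Kc_g-\bar V(\theta)|\le C(\rho^Kr^{-t})^{\min(1,t_0/t)}.$$
The noise $e_k$ is independent of $(\mathcal F_{k-1},x_k,\hat y_k)$. Using (2), and changing $\rho$, we get
$$E[Z_k(\theta)\mid\mathcal F_{k-K-1}]=\bar V(\theta)+O(\rho^K)\qquad(\theta\in\mathcal B).$$

Along each residue class of $k$ modulo $K+1$, the variables $Z_k-E[Z_k\mid\mathcal F_{k-K-1}]$ are conditionally sub-Gaussian martingale differences. Each class has at least $cN/K$ terms. By Azuma's inequality, its average exceeds $C\sqrt{sK/N}$ in absolute value with probability at most $2e^{-s}$.

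The predictions are $L^K$-Lipschitz in $\theta$ for a constant $L$. The average of the $|e_k|$ is bounded except with probability $e^{-cN}$. A grid in $\mathcal B$ of mesh $L^{-K}/N$ therefore approximates the cost within $C/N$. It has $e^{O(K+\log N)}$ points, which is polynomial in $N$ when $K=O(\log N)$. A union bound over the grid and the residue classes shows that, with probability at least $1-1/N$,
$$\sup_{\theta\in\mathcal B}\Big|V_{N,K}(\theta)-\frac1{N-K}\sum_{k>K}|e_k|^2-\bar V(\theta)\Big|\le C\Big(\rho^K+\sqrt{K(K+\log N)/N}\Big). \tag{16}$$
To pass from the grid to $\mathcal B$ we use that the conditional means of $Z_k$ are also $CL^K$-Lipschitz.

**Proof of Theorem 2.** If $D<1$, Theorem 1(a) gives a ball of radius $\varepsilon_1$ inside $\mathcal B$ on which $\bar V(\theta)-\bar V(\theta^*)\ge c|\theta-\theta^*|^D$. Neither ball depends on the noise or on $q$. Combining this inequality with (16) gives (8).

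If $\nabla\bar V(\theta^*)\ne0$, the search set contains a point $\theta'\in\mathcal B$ with $\bar V(\theta')<\bar V(\theta^*)$. By continuity at $\theta^*$, there is $\delta>0$ such that $\bar V\ge\bar V(\theta')+c$ on the $\delta$-ball around $\theta^*$. The right side of (16) tends to zero. So, with probability tending to one, no point of that ball minimizes $V_{N,K}$. ∎
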